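\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,bm}
\usepackage[noadjust]{cite}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\Lx}{L^{\mathrm{exo}}}
\newcommand{\bLx}{\bm{L}^{\mathrm{exo}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\btx}{\tilde{\bm{x}}}
\newcommand{\bty}{\tilde{\bm{y}}}
\newcommand{\TC}{\mathrm{TC}}

\begin{document}
\title{Symmetric Nonatomic Charging Games with a Convex Exogenous Load: A Short Proof of Cost Independence and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the symmetric nonatomic charging game, in which a continuum of electrical vehicles (EV) with a common time window and a common charging duration choose when to start an uninterrupted charge. Beaude, Lasaulce, and Hennebel considered exogenous loads which are convex, increasing, and subject to a growth bound. Their main theorem says that the Nash equilibrium is then the same for all continuous and strictly increasing grid costs. It implies that the equilibrium is socially optimal when the cost is also continuously differentiable and strictly convex. Their proof follows signs through a Gaussian elimination. Here, this computation is replaced with one observation: at equilibrium, the load difference between two time-slots lying one charging duration apart is nondecreasing in time. The resulting proof is short and self-contained. It applies to every convex exogenous load, so that neither monotonicity nor the growth bound is needed.

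\emph{Keywords: Charging games, electrical vehicle, nonatomic games, Nash equilibrium, price of anarchy, valley filling.}
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

When many electrical vehicles (EV) share a residential transformer, the times at which they charge have a strong effect on Joule losses and on equipment aging. These times are chosen by the owners, so the network operator needs to know how much is lost by letting them decide. Beaude, Lasaulce, and Hennebel \cite{BLH} studied this question through a game in which each EV selects $C$ consecutive time-slots out of $T$. In each of them, it pays a grid cost $f$ evaluated at the total load. Their main theorem \cite[Prop.~6]{BLH} deals with a continuum of identical EV. It assumes that the exogenous (non-EV) load $\bLx$ is convex, increasing, and such that
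\begin{equation}
\label{eq:growth}
q\Lx_{T-1}-\sum_{k=1}^{q}\Lx_{T-1-kC}<1, \quad q=\left\lfloor\frac{T-C+1}{C}\right\rfloor .
\end{equation}
The conclusion is that all continuous and strictly increasing costs $f$ lead to one and the same Nash equilibrium. From this they deduce that decentralization causes no loss when $f$ is also continuously differentiable and strictly convex \cite[Prop.~7]{BLH}. The aim of the present paper is to give a simpler proof of these two results.

Several related results are available. When the charging power can vary freely, valley filling is optimal for all convex costs at once \cite{GTL,CQT}. Uninterrupted charging, however, cannot in general produce the valley-filling profile: with three available slots and $C=2$, every EV charges in the middle slot, even if the exogenous load is flat. A comparison with valley filling is used in \cite[Prop.~IV.4]{BLHM} for a variant of the game. There, $\bLx$ is assumed nonincreasing on the first $C$ slots, which excludes strictly increasing loads when $C\geq2$. Cost independence is observed in \cite{BWL} for three slots and $C=2$. For general convex constraints, efficiency is obtained in \cite{PPL} when the price is a pure monomial. To the best of our knowledge, the only earlier proof of the theorem above is the original one. It equates the costs of all starting times, triangularizes the resulting linear system, and controls pivots, multipliers, and right-hand sides in order to show that the solution is feasible.

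Compared to that proof, the one given here starts from an equilibrium, which is feasible by definition. No system has to be solved and no positivity has to be established. It is enough to check that the difference $L_{s+C}-L_s$ of total loads is nondecreasing in $s$. At a time $s$ at which some EV start, this is the equilibrium condition. At a time at which none does, it follows from the convexity of $\bLx$. Condition (\ref{eq:growth}) and the monotonicity of $\bLx$ play no role, so convex overnight valleys are covered as well.

Mathematically, some ingredients are borrowed. The comparison of consecutive starting times, and the passage from $f$ to $f'$ in the efficiency result, both come from \cite{BLH}. The link between equilibria and convex minimization goes back to \cite{BMW}. Arguing separately on and off the support of an equilibrium is familiar from potential theory, where it shows that a convex external field on the line gives a connected support \cite[Ch.~IV]{ST}; see also \cite{ASS} for a related positivity result on quadratic forms with convex kernels. None of these results is assumed below.

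Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:game} contains the whole proof. Sec.~\ref{sec:numerical} adds a formula for the equilibrium and two examples, on which the proof does not rely.

\emph{Notations:} vectors are written in bold, and $z^+=\max(z,0)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System model}
\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The model is the symmetric nonatomic one of \cite{BLH}. The time-slots form the set $\mathcal{T}=\{1,\dots,T\}$. The EV have total mass one, and each of them charges during $C$ consecutive slots, with $1\leq C<T$. The admissible starting times are\footnote{With this convention, slot $T$ is the departure time and carries no EV load. In \cite{BLHM,BWL}, $m=T-C+1$. All the propositions below and their proofs hold without change for that choice.}
\begin{equation}
\mathcal{S}=\{1,\dots,m\}, \qquad m=T-C .
\end{equation}
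Let $\tx_s$ be the proportion of EV which start at time $s$. The vector $\btx$ belongs to the simplex $\Delta$ of probability vectors on $\mathcal{S}$, and we set $\tx_s=0$ for $s\notin\mathcal{S}$. A starting time $s$ is said to be \emph{used} if $\tx_s>0$. The proportion of EV charging in slot $t$ and the total load in that slot are
\begin{equation}
\label{eq:load}
x_t=\sum_{s=t-C+1}^{t}\tx_s, \qquad L_t=\Lx_t+Px_t,
\end{equation}
where $P>0$ is the charging power. With $x_0=0$, it follows that
\begin{equation}
\label{eq:balance}
x_t-x_{t-1}=\tx_t-\tx_{t-C}.
\end{equation}
Thus $\tx_1,\tx_2,\dots$ can be recovered in turn from $\bm{L}$, and the affine map $\btx\mapsto\bm{L}$ is injective.

All cost functions are real functions on an interval containing $[\min_t\Lx_t,\,P+\max_t\Lx_t]$. For a grid cost $f$, denoted by $f^{\mathrm{Grid}}$ in \cite{BLH}, the total cost borne by the grid is
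\begin{equation}
\TC^{f}(\btx)=\sum_{t\in\mathcal{T}}f(L_t).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The symmetric nonatomic charging game}
\label{sec:game}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Game description}

The cost of starting at time $s\in\mathcal{S}$ is
\begin{equation}
c^f_s(\btx)=\sum_{t=s}^{s+C-1}f(L_t).
\end{equation}
In \cite{BLH}, EV $i$ has utility $-g_i(c^f_s)$ for some strictly increasing pricing function $g_i$. This function has no effect on how the starting times are ranked. Hence $\btx\in\Delta$ is a Nash equilibrium for the cost $f$, or an \emph{$f$-equilibrium} for short, when
\begin{equation}
\label{eq:NE}
\tx_s>0 \ \Longrightarrow\ c^f_s(\btx)=\min_{s'\in\mathcal{S}}c^f_{s'}(\btx).
\end{equation}
As in \cite{BLH}, uniqueness refers to the aggregate configuration and not to the choices of individual EV. The two assumptions made there on the grid cost are the following.

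\medskip

\begin{assump}
\label{H1}
$f$ is strictly increasing and continuous.
\end{assump}

\medskip

\begin{assump}
\label{H2}
$f$ is strictly convex and of class $\mathcal{C}^1$.
\end{assump}

\medskip

Of the three conditions on the exogenous load recalled in Sec.~\ref{sec:introduction}, only the first one is kept.

\medskip

\begin{assump}
\label{H3}
$\bLx$ is convex, that is, $\delta_t=\Lx_t-\Lx_{t-1}$ is nondecreasing in $t\in\{2,\dots,T\}$.
\end{assump}

\subsection{Equilibrium analysis}

The first proposition is the step which replaces the Gaussian elimination of \cite{BLH}.

\medskip

\begin{prop}\textit{(Changing the grid cost preserves equilibria)}
\label{PropChange}
Under Ass.~\ref{H3}, let $\btx$ be an $f$-equilibrium for some strictly increasing $f$. Then $\btx$ is an $h$-equilibrium for every nondecreasing $h$.
\end{prop}

\medskip

\begin{IEEEproof}
For $1\leq s<m$, let $D_s=L_{s+C}-L_s$. Starting at $s+1$ instead of $s$ exchanges slot $s$ for slot $s+C$. So, for any function $h$,
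\begin{equation}
\label{eq:shift}
c^h_{s+1}-c^h_s=h(L_{s+C})-h(L_s).
\end{equation}

If $s$ is used, neither of its neighbors is cheaper for $f$. Since $f$ is strictly increasing, (\ref{eq:shift}) applied to $f$ gives
\begin{equation}
\label{eq:used}
D_{s-1}\leq0\leq D_s,
\end{equation}
where the first inequality is omitted if $s=1$ and the second if $s=m$.

If $s$ is not used and $1<s<m$, then (\ref{eq:balance}), $\tx_s=0$, and Ass.~\ref{H3} give
\begin{align}
D_s-D_{s-1}&=(L_{s+C}-L_{s+C-1})-(L_s-L_{s-1})\nonumber\\
&=\delta_{s+C}-\delta_s+P(\tx_{s+C}+\tx_{s-C})\geq0 .
\label{eq:unused}
\end{align}

The two cases together show that $D_1\leq\dots\leq D_{m-1}$. By (\ref{eq:used}), every used $s$ therefore satisfies
\begin{equation}
\label{eq:signs}
D_t\leq0 \ \ (1\leq t<s), \qquad D_t\geq0 \ \ (s\leq t<m).
\end{equation}
For a nondecreasing $h$, (\ref{eq:shift}) turns this into
\begin{equation*}
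c^h_1\geq\dots\geq c^h_s\leq\dots\leq c^h_m,
\end{equation*}
so that $s$ is a cheapest starting time for $h$.
\end{IEEEproof}

\medskip

The only other ingredient is the usual first order condition on a simplex \cite{BMW}. It holds for any exogenous load, and its proof is recalled for completeness.

\medskip

\begin{prop}\textit{(First order condition)}
\label{PropFOC}
Let $F$ be convex and differentiable. Then $\btx$ minimizes $\TC^F$ over $\Delta$ if and only if it is an $F'$-equilibrium.
\end{prop}

\medskip

\begin{IEEEproof}
By (\ref{eq:load}), $\TC^F$ is convex and $\partial\,\TC^F/\partial\tx_s=Pc^{F'}_s$. If $s$ is used and $c^{F'}_s>c^{F'}_{s'}$, moving a small mass from $s$ to $s'$ lowers $\TC^F$. Conversely, if $\btx$ is an $F'$-equilibrium, then for all $\bty\in\Delta$,
\begin{equation*}
\TC^F(\bty)-\TC^F(\btx)\geq P\sum_{s\in\mathcal{S}}(\tilde{y}_s-\tx_s)\,c^{F'}_s(\btx)\geq0,
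\end{equation*}
first by convexity and then by (\ref{eq:NE}).
\end{IEEEproof}

\medskip

The main theorem of \cite{BLH} now follows, under weaker hypotheses.

\medskip

\begin{prop}\textit{(One equilibrium for all strictly increasing grid costs)}
\label{PropMain}
Under Ass.~\ref{H3}, there is a vector $\btx^\star\in\Delta$ which is the unique $f$-equilibrium for every strictly increasing $f$, and in particular for every $f$ satisfying Ass.~\ref{H1}.
\end{prop}

\medskip

\begin{IEEEproof}
By Prop.~\ref{PropChange}, all strictly increasing costs have the same set of equilibria. For the cost $L\mapsto2L$, Prop.~\ref{PropFOC} identifies this set with the minimizers of $\sum_tL_t^2$ over $\Delta$. This continuous function of $\btx$ is strictly convex, because $\btx\mapsto\bm{L}$ is affine and injective. It thus has exactly one minimizer on the compact convex set $\Delta$.
\end{IEEEproof}

\subsection{Efficiency equals one for a convex exogenous load}

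Let $\mathcal{E}^f$ be the set of $f$-equilibria. The loss due to decentralization is measured in \cite{BLH} by a variant of the price of anarchy,
\begin{equation}
\label{eq:eff}
\textrm{Efficiency}=\frac{\max_{\btx\in\mathcal{E}^f}\TC^f(\btx)}{\min_{\btx\in\Delta}\TC^f(\btx)} .
\end{equation}
The efficiency is said to be one when the numerator and the denominator coincide.

\medskip

\begin{prop}\textit{(Optimality of the equilibrium)}
\label{PropEff}
Under Ass.~\ref{H3}, $\btx^\star$ minimizes $\TC^F$ over $\Delta$ for every convex and differentiable $F$. In particular, the efficiency is one under Ass.~\ref{H1}--\ref{H3}.
\end{prop}

\medskip

\begin{IEEEproof}
The derivative $F'$ is nondecreasing. So $\btx^\star$ is an $F'$-equilibrium by Prop.~\ref{PropChange}, and it minimizes $\TC^F$ by Prop.~\ref{PropFOC}. Under Ass.~\ref{H1}--\ref{H2} one may take $F=f$, while $\mathcal{E}^f=\{\btx^\star\}$ by Prop.~\ref{PropMain}.
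\end{IEEEproof}

\medskip

This completes the proof of \cite[Props.~6 and 7]{BLH}. Note that Ass.~\ref{H3} entered only in (\ref{eq:unused}), through the inequality $\delta_{s+C}\geq\delta_s$. The conclusions therefore remain true if any $C$-periodic sequence is added to a convex exogenous load.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical examples}
\label{sec:numerical}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof above never computes the equilibrium, but a formula can be read from (\ref{eq:signs}): the valley is filled separately in each residue class modulo $C$. For $1\leq r\leq C$, let
\begin{equation}
\mathcal{T}_r=\{t:\ 1\leq t\leq m+C-1,\ t\equiv r \ (\mathrm{mod}\ C)\},
\end{equation}
and define the level $\lambda_r$ by
\begin{equation}
\label{eq:level}
\sum_{t\in\mathcal{T}_r}(\lambda_r-\Lx_t)^+=P .
\end{equation}
The left-hand side grows continuously from $0$ to $+\infty$ with $\lambda_r$, and strictly so once it is positive. Hence $\lambda_r$ is well defined.

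\medskip

\begin{prop}\textit{(Explicit form of the equilibrium)}
\label{PropFormula}
Under Ass.~\ref{H3}, the total load at $\btx^\star$ is $L_t=\max(\Lx_t,\lambda_r)$ for all $r$ and all $t\in\mathcal{T}_r$.
\end{prop}

\medskip

This is proved in Appendix~\ref{app:formula}. As an illustration, take $T=8$, $C=2$, $P=7$, and the convex, non-monotone load
\begin{equation}
\bLx=(9,4,1,0,1,4,9,16).
\end{equation}
Then $\lambda_1=4.5$ and $\lambda_2=5$, and (\ref{eq:balance}) yields
\begin{align}
\bm{L}&=(9,\,5,\,4.5,\,5,\,4.5,\,5,\,9,\,16),\\
\btx^\star&=\tfrac{1}{14}(0,2,5,5,2,0).
\end{align}
For every strictly increasing $f$, the four used starting times cost $f(4.5)+f(5)$, and the other two have the higher cost $f(5)+f(9)$. This equilibrium cannot be found by equating the costs of all starting times.

\medskip

\emph{Counter-example without convexity.} An example in \cite{BLH} shows that the equilibrium may depend on $f$ when $\bLx$ is neither convex nor monotone. This may also happen when $\bLx$ is nondecreasing. Take $T=5$, $C=2$, $P=1$, and $\bLx=(0,1,1,1,1)$. For $0<a<1$, the vector $\btx=(a,0,1-a)$ gives
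\begin{equation}
\bm{L}=(a,\,1+a,\,2-a,\,2-a,\,1).
\end{equation}
For a strictly increasing $f$ we have $c^f_2>c^f_1$, since $L_3>L_1$. So $\btx$ is an $f$-equilibrium exactly when
\begin{equation}
f(a)+f(1+a)=2f(2-a).
\end{equation}
The solution is $a=3/4$ for $f(L)=L$, and $a=7/10$ for $f(L)=L^2$. In the latter case the total cost is $7.76$ at $a=7/10$ and $7.75$ at $a=3/4$, so the efficiency exceeds one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In the symmetric nonatomic charging game with a convex exogenous load, the differences $L_{s+C}-L_s$ are nondecreasing at equilibrium. This fact explains why the equilibrium is the same for all strictly increasing grid costs, and why it is optimal for all convex differentiable ones. It gives a short proof of the main theorem of \cite{BLH} and removes two of its three conditions on the load.

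The argument relies on a common time window, a common charging duration, and the negligible size of each EV. Heterogeneous populations and the atomic game are not covered by it.

\appendices

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the explicit form of the equilibrium}
\label{app:formula}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{IEEEproof}
All quantities are evaluated at $\btx^\star$. Fix $r$ and let $\mu=\min_{t\in\mathcal{T}_r}L_t$. Consider $t\in\mathcal{T}_r$.

If $x_t>0$, some used $s$ satisfies $t-C<s\leq t$. Along $\mathcal{T}_r$, (\ref{eq:signs}) then reads
\begin{equation*}
\dots\geq L_{t-2C}\geq L_{t-C}\geq L_t\leq L_{t+C}\leq L_{t+2C}\leq\cdots,
\end{equation*}
so that $\Lx_t<L_t=\mu$. If $x_t=0$, then $\Lx_t=L_t\geq\mu$. In both cases,
\begin{equation}
\label{eq:fill}
Px_t=(\mu-\Lx_t)^+ .
\end{equation}
Each charging interval contains exactly one slot of $\mathcal{T}_r$, hence $\sum_{t\in\mathcal{T}_r}x_t=1$. Summing (\ref{eq:fill}) over $\mathcal{T}_r$ shows that $\mu$ solves (\ref{eq:level}). Thus $\mu=\lambda_r$, and (\ref{eq:fill}) is the announced formula.
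\end{IEEEproof}

\end{document}
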